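# A Short Proof that Sampford Rounding is Selection Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized apportionment, a rounding rule decides which $k$ parties receive one seat more than their lower quota. Correa, Gölz, Schmidt-Kraepelin, Tucker-Foltz, and Verdugo (2024) proved that the rule of Sampford (1967) is *selection monotone*: if the residues of a set of $k$ parties weakly rise, all other residues weakly fall, and their sum remains $k$, then this set becomes weakly more likely to be selected. Their proof differentiates Sampford's probability mass function, as does the later proof of a stronger theorem by Aziz, Mackenzie, and Suzuki (2026).

We give a short proof of selection monotonicity, in full generality, that compares the two residue vectors directly. It consists of one termwise inequality and a union bound. Besides the definition of the rule, it uses only the classical fact that each party is selected with probability equal to its residue.

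## 1 Introduction

Proportional representation entitles parties to fractional numbers of seats, which no legislature can award. Deterministic ways of removing the fractions are prone to well-known paradoxes [2], and Grimmett [5] suggested leaving the matter to chance. Each party first receives the integer part of its entitlement. The fractional parts, or *residues*, $p_1,\dots,p_n\in[0,1)$ add up to the number $k$ of seats still open. A *rounding rule* then draws $k$ distinct parties to fill them, including each party $i$ with probability exactly $p_i$.

These probabilities settle the prospects of a single party, but not those of a coalition. Correa et al. [4] observed that, under several standard rules, a set of $k$ parties can gain support at everyone else's expense and still become less likely to win all $k$ open seats. They named the absence of this paradox *selection monotonicity*, and their main theorem establishes it for Sampford's rule [6].

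Both the theorem and the rule are easy to state. The known proofs [1, 4], however, take several pages of derivative calculations, much of which is needed to follow the movement of the rule's normalizing constant. This leads to our question:

> *Can the monotonicity of Sampford rounding be read off from the fact that it meets its target probabilities?*

### 1.1 A Motivating Example

Suppose that four parties compete for $k=2$ seats, and consider the coalition $T=\{1,2\}$. Between two elections, party 4 loses support to party 1, and the residues move from $\vec p=(\frac12,\frac23,\frac13,\frac12)$ to $\vec p\,'=(\frac23,\frac23,\frac13,\frac13)$. Table 1 shows the resulting lotteries.

**Table 1.** Sampford's probabilities in the two elections.

| Selected set | $T=\{1,2\}$ | $\{1,3\}$ | $\{1,4\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{3,4\}$ |
|---|---|---|---|---|---|---|
| Old election | 20/78 | 7/78 | 12/78 | 12/78 | 20/78 | 7/78 |
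| New election | 8/21 | 3/21 | 3/21 | 3/21 | 3/21 | 1/21 |

The probability of $T$ rises, as it should. It is tempting to explain this by saying that every rival set loses ground relative to $T$, but that is false: the ratio of the probability of $\{1,3\}$ to that of $T$ grows from $7/20$ to $3/8$. A proof must therefore treat the rivals together. We do so by grouping them according to the members of $T$ that they leave out, because the probability of each such group is known exactly.

### 1.2 Our Approach and Results

We reprove the main result of Correa et al. [4, Thm. 1.1] with no additional assumptions.

**Theorem 1.1 (Selection monotonicity of Sampford rounding).** *Suppose that the entries of $\vec p\in[0,1)^n$ and those of $\vec p\,'\in[0,1)^n$ both sum to the integer $k$, and let $S$ and $S'$ be the sets drawn by Sampford rounding on these inputs. If $T\subseteq[n]$ has size $k$, $p_i'\ge p_i$ for every $i\in T$, and $p_j'\le p_j$ for every $j\notin T$, then*
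$$\mathbb P[S'=T]\ \ge\ \mathbb P[S=T].$$

The idea is to work with the *odds against* $T$. We scale Sampford's weights so that $T$ has weight $s=\sum_{i\in T}(1-p_i)$. The odds against $T$ are then $R/s$, where $R$ is the total weight of the rivals.

Now go backward, from $\vec p\,'$ to $\vec p$. The weight of a rival grows at least by a factor $(1-p_i)/(1-p_i')$ for each $i\in T$ that it leaves out. Since party $i$ is left out with probability exactly $1-p_i'$, these gains are easy to add up. A union bound then shows that $R$ grows by at least the same factor as $s$. We never evaluate the normalizing constant, take a derivative, or pass through intermediate residue vectors.

### 1.3 Related Work

The original proof is due to Correa et al. [4], whose arXiv version we refer to throughout. It first reduces the theorem to an infinitesimal transfer between two parties. Five lemmas then express the normalizing constant through the mean absolute deviation of a Poisson trial and bound this constant and its derivative. A case distinction finishes the argument. We take the quantity $s$ from their paper, which also uses it in a union bound, there applied to the Poisson trial.

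Aziz, Mackenzie, and Suzuki [1] proved that Sampford apportionment satisfies *threshold monotonicity*, as conjectured in [4]. This stronger property covers all coalition sizes and seat thresholds, so their work gives a second proof of Theorem 1.1. They compute the partial derivatives of a threshold probability, control a covariance term using Newton's inequalities and a coefficient bound, and then argue along a path of quota vectors. The union bound that we apply to Sampford's sample also occurs in their paper, where it serves to show continuity at integral points. Our argument simplifies the proof of selection monotonicity only, and does not recover their stronger theorem.

In statistics, rounding rules are known as sampling designs with unequal probabilities [3, 7]. The one fact we need from this literature, Proposition 2.1 below, is due to Sampford [6]. To keep the paper self-contained, Appendix A verifies it by a short double count, which is also given in [1, Sec. 3.2].

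## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ be the set of parties, and let $\vec p\in[0,1)^n$ sum to an integer $k$. We write $o_i:=p_i/(1-p_i)$ for the odds of party $i$. The letter $A$ always denotes a subset of $[n]$ of size $k$.

For $k=0$, Sampford rounding returns the empty set. For $k\ge1$, it makes $k$ independent draws from $[n]$, the first with probabilities proportional to the $p_i$ and the others with probabilities proportional to the $o_i$. It repeats this experiment until the $k$ draws are distinct, and returns them as the set $S$. Splitting by the first draw shows that $\mathbb P[S=A]$ is proportional to

$$W(A):=\sum_{\ell\in A}p_\ell\prod_{j\in A\setminus\{\ell\}}o_j\;=\;\Big(\sum_{\ell\in A}(1-p_\ell)\Big)\prod_{j\in A}o_j, \tag{1}$$

where the equality uses $p_\ell=(1-p_\ell)\,o_\ell$. At least $k$ residues are positive, so the weights $W(A)$ do not all vanish.

The following fact is what makes this procedure a rounding rule.

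**Proposition 2.1 (Sampford [6]).** *For every party $i$, we have $\mathbb P[i\notin S]=1-p_i$.*

## 3 Monotonicity of Sampford Rounding

Fix $\vec p$, $\vec p\,'$, and $T$ as in Theorem 1.1. A prime on any quantity means that it is computed from $\vec p\,'$. The theorem is trivial if $k=0$. It is also trivial if $p_i=0$ for some $i\in T$, since then $\mathbb P[S=T]=0$. We thus assume that $k\geq 1$ and that $0<p_i\le p_i'<1$ for all $i\in T$. Residues outside $T$ may be zero.

### 3.1 Comparing the Weights of One Set

Scaling all weights by a common factor does not change the lottery, so we may work with

$$w(A):=\frac{W(A)}{\prod_{i\in T}o_i}.$$

Our only lemma says that, after this scaling, a set's old weight is at least its new weight times one factor for each member of $T$ that it leaves out.

**Lemma 3.1.** *For every set $A$ of $k$ parties,*
$$w(A)\ \ge\ w'(A)\prod_{i\in T\setminus A}\frac{1-p_i}{1-p_i'}.$$

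*Proof.* In (1), cancel the odds of the parties in $A\cap T$, and use $(1-p_\ell)\,o_\ell=p_\ell$ for $\ell\in A\setminus T$. This gives

$$\frac{w(A)}{\prod_{i\in T\setminus A}(1-p_i)}
=\Bigg(\sum_{\ell\in A\cap T}(1-p_\ell)\prod_{j\in A\setminus T}o_j\;+\sum_{\ell\in A\setminus T}p_\ell\prod_{j\in (A\setminus T)\setminus\{\ell\}}o_j\Bigg)\prod_{i\in T\setminus A}\frac1{p_i}.$$

The right-hand side is a sum of products of nonnegative factors. Each factor is $1-p_i$ or $1/p_i$ for some $i\in T$, or it is $p_j$ or $o_j$ for some $j\notin T$. None of these increases when $\vec p$ is replaced by $\vec p\,'$. ∎

### 3.2 Summing over the Rivals

It remains to add up the inequalities of Lemma 3.1. The target probabilities enter twice: first to evaluate the sum, and then in the union bound.

*Proof of Theorem 1.1.* Define

$$s:=w(T)=\sum_{i\in T}(1-p_i),\qquad R:=\sum_{A\ne T}w(A),\qquad Z:=s+R,$$

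and note that $s\ge s'>0$. Since $\mathbb P[S=T]=1/(1+R/s)$, our goal is to show that $R/s\ge R'/s'$.

Lemma 3.1 and the inequality $\prod_i(1+x_i)\ge1+\sum_i x_i$, valid for $x_i\ge0$, give

$$w(A)\ \ge\ w'(A)\Big(1+\sum_{i\in T\setminus A}\frac{p_i'-p_i}{1-p_i'}\Big).$$

We sum this over all $A\ne T$. For each $i\in T$, the sets that leave out $i$ all differ from $T$, and by Proposition 2.1 their weights $w'(A)$ add up to $(1-p_i')Z'$. Therefore,

$$R\ \ge\ R'+\sum_{i\in T}\frac{p_i'-p_i}{1-p_i'}\,(1-p_i')Z'\ =\ R'+(s-s')Z'. \tag{2}$$

Every $A\ne T$ leaves out some member of $T$, because $|A|=|T|$. The union bound thus yields

$$R'\ \le\ \sum_{i\in T}(1-p_i')Z'\ =\ s'Z'. \tag{3}$$

Combining (2) and (3), we obtain

$$R\ \ge\ R'+(s-s')\,\frac{R'}{s'}\ =\ s\cdot\frac{R'}{s'},$$

which is the desired inequality. ∎

## 4 Conclusion

Selection monotonicity follows from two features of Sampford's rule: its weights can be compared term by term, and it meets its target probabilities. In particular, the proof requires no information about the normalizing constant beyond what Proposition 2.1 already supplies.

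Our argument does rely on the favorable event being a single set, whose scaled weight is the linear expression $s$. A general seat threshold is met by many sets, and their total weight has no such simple form. It would be interesting to know whether the threshold monotonicity theorem of Aziz et al. [1] also has a proof by direct comparison.

## Appendix

### A Sampford Rounding Meets Its Targets

*Proof of Proposition 2.1.* The case $k=0$ is immediate, so let $k\ge1$. Since $|A|=k=\sum_\ell p_\ell$, we have $\sum_{\ell\in A}(1-p_\ell)=\sum_{\ell\notin A}p_\ell$. Letting $C$ range over the $(k-1)$-element subsets of $[n]\setminus\{i\}$, we get

$$\sum_{A\ni i}W(A)\ =\ o_i\sum_{C}\ \sum_{\ell\notin C\cup\{i\}}p_\ell\prod_{j\in C}o_j\ =\ o_i\sum_{A\not\ni i}W(A).$$

The first equality applies the second expression in (1) to $A=C\cup\{i\}$. The second applies the first expression in (1) to $A=C\cup\{\ell\}$. Hence $\mathbb P[i\in S]=o_i\,\mathbb P[i\notin S]$, and so $\mathbb P[i\notin S]=1/(1+o_i)=1-p_i$. ∎
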